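# Identification of Bounded Monotone Nonlinearities in Wiener Systems from Stored Orthogonal Series Coefficients

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A stable Wiener system has a white Gaussian input, nonzero white Gaussian inner noise, and a monotone characteristic with a known bound. Orthogonal series algorithms replace its $n$ observations by empirical coefficients up to order $N$. We ask how well any algorithm can recover the characteristic from these numbers. For the trigonometric, Legendre, and Hermite series, for characteristics with bounded first and $p$th derivatives, and for $N\ge(\log n)^{2p+1}$, the minimax integrated absolute error has exact order $n^{-1/2}+N^{-1}$, whatever $p$ is. The parametric rate therefore takes order $n^{1/2}$ consecutive coefficients. In contrast, for $p\ge2$, it is attained, both in the integrated sense and pointwise, from $O(n^{1/(2p)}\log^6n)$ trigonometric coefficients at random frequencies. For the integrated error, no method storing numbers of $O(\log n)$ bits can lower the exponent $1/(2p)$.**

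## I. Introduction

Nonparametric identification of Wiener systems goes back to Greblicki [7]. He noticed that, for Gaussian signals, the inverse of a monotone characteristic is proportional to the regression of the input on the output, and he estimated it with a kernel. In [8] he replaced the kernel by a ratio of two truncated trigonometric, Legendre, or Hermite expansions; see also Greblicki and Pawlak [9]. An advantage stressed in [8] is that the record can be discarded once the coefficients up to order $N$ have been computed. The rates obtained there are slower than $n^{-1/2}$. If the record is kept, that rate is available from the quantiles of the output, as in the Gaussianization method of Solé-Casals *et al.* [17].

This raises a question which seems not to have been asked. What can the best algorithm recover from the stored coefficients, and are the first $N$ coefficients the right ones to store?

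In ordinary curve estimation, the first $N$ coefficients determine a function with $p$ derivatives to within $N^{-p}$. We show that this fails for bounded monotone characteristics observed under Gaussian inner noise. For all three series and $N\ge(\log n)^{2p+1}$, the minimax integrated error has order $n^{-1/2}+N^{-1}$ for every $p$. The lower bound holds even if the coefficients are stored exactly and the user knows the linear subsystem and the entire input. We then show that the loss comes from taking consecutive terms. If $N$ frequencies are drawn at random, equally many in each octave, the order $N^{-p}$ is restored up to logarithmic factors.

The closest earlier results concern moments. Kong and Valiant [13] showed that $N$ moments determine a distribution on an interval to within order $1/N$ in the Wasserstein distance, and that this is sharp over all distributions. Musco *et al.* [15] treated noisy moments, and Gan *et al.* [5] used moments to summarize quantiles. Our Theorem 1 is a simple application of the first of these facts. Our lower bound, Theorem 2, does not follow from matching moments, because the joint law of the empirical coefficients can carry information that their means do not.

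Among other summaries, the quantile sketch of Karnin *et al.* [12] keeps about $n^{1/2}$ items for rank error $n^{-1/2}$. The linear sketches of Indyk and Price [11] compete with the best approximation by about $N$ atoms, whose error has order $1/N$ when the output has a density. Megow *et al.* [14] recently contrasted moments with dyadic sketches in a search problem. Our Theorems 3 and 4 exploit smoothness of the characteristic without requiring smoothness, or even boundedness, of the output density. Borrowed techniques are credited where they are used.

## II. The Identification Problem

The system is described by
$$W_n=\sum_{j\ge1}\lambda_jU_{n-j},\qquad V_n=W_n+Z_n,\qquad Y_n=m(V_n),\tag{2.1}$$
where $\sum|\lambda_j|<\infty$, and $\{U_n\}$ and $\{Z_n\}$ are independent zero-mean white Gaussian sequences. These assumptions hold throughout. The scale and sign of $V_n$ can be absorbed into $m$, so we take $U_n$ and $V_n$ of unit variance and $m$ nondecreasing. The variance of $Z_n$ is $\sigma_Z^2$. We write $\Phi$ and $f_V$ for the standard normal distribution function and density.

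Let $\mathcal M_0$ be the class of nondecreasing functions $m:\mathbb R\to[-1,1]$. For an integer $p\ge1$ and a fixed $L>0$, let
$$\mathcal M_p=\{m\in\mathcal M_0:\ 0<m'\le L,\ |m^{(p)}|\le L\}.$$
The integrated error of an estimate $\hat m$ is $\|\hat m-m\|_\Phi=\int|\hat m-m|\,d\Phi$.

The numbers stored in [8] are
$$a_{kn}=n^{-1}\sum_{j=1}^nU_{j-1}\varphi_k^*(Y_j),\qquad b_{kn}=n^{-1}\sum_{j=1}^n\varphi_k^*(Y_j),\tag{2.2}$$
where $|k|\le N$ for the trigonometric series and $0\le k\le N$ for the Legendre and Hermite series. Only the space $\mathcal T$ of real functions spanned by these $\varphi_k$ matters here. It consists, respectively, of the $2\pi$-periodic trigonometric polynomials, the algebraic polynomials, and the algebraic polynomials multiplied by $e^{-y^2/2}$, all of degree at most $N$.

We assume $n\ge8$ and put $\ell=\log n$. Constants $c,C>0$ may depend on the linear subsystem, $p$, and $L$, but not on $n$, $N$, or $m$. We fix an even function $\chi:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$, with $|\chi^{(j)}|\le C^{j+1}(j!)^{3/2}$ for all $j$. The distribution function of $Y_1$ is $F$, and the empirical one is $F_n$.

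*Lemma 1:* If $|t|\le1$, then $\operatorname{var}[n^{-1}\sum_{j=1}^nt(V_j)]\le C/n$. In particular, $E\int|F_n-F|\,dy\le Cn^{-1/2}$.

*Proof:* Gebelein's inequality [6] gives $|\operatorname{cov}[t(V_0),t(V_j)]|\le|EV_0V_j|$, and these numbers are summable. ■

Our estimates of $F$ need not be monotone. For a bounded Borel function $G$ on $[-1,1]$, we therefore define
$$\mathcal QG(v)=\text{the smallest }y\in[-1,1]\text{ maximizing }\int_{-1}^y[\Phi(v)-G(x)]\,dx .$$

*Lemma 2:* We have $\mathcal QF=m$ almost everywhere. Moreover, for any $G_1$, $G_2$, and any interval $I$,
$$\|\mathcal QG_1-\mathcal QG_2\|_\Phi\le\int_{-1}^1|G_1-G_2|,\tag{2.3}$$
$$\Big|\int_I(\mathcal QG_1-\mathcal QG_2)\,d\Phi\Big|\le2\max_{|y|\le1}\Big|\int_{-1}^y(G_1-G_2)\Big|.\tag{2.4}$$

*Proof:* Let $G^\uparrow$ be the derivative of the greatest convex minorant of $\int_{-1}^yG$. Then $1+\mathcal QG(v)$ is the measure of $\{y:G^\uparrow(y)<\Phi(v)\}$. Hence $\mathcal QF(v)$ is the $\Phi(v)$-quantile of $Y_1$, which equals $m(v)$ wherever $m$ is continuous.

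By Fubini's theorem, the left side of (2.3) is at most $\int|G_1^\uparrow-G_2^\uparrow|$. The map $G\mapsto G^\uparrow$ preserves order and integrals. Thus, as in Crandall and Tartar [2],
$$\int|G_1^\uparrow-G_2^\uparrow|\le\int[\max(G_1,G_2)^\uparrow-\min(G_1,G_2)^\uparrow]=\int|G_1-G_2|.$$

Finally, $u\mapsto\max_y\int_{-1}^y(u-G)$ is convex, with derivative $1+\mathcal QG(\Phi^{-1}(u))$ for almost every $u\in(0,1)$. Integrating the derivative gives (2.4). ■

The remaining lemmas are in two appendixes. Appendix A concerns characteristics, and Appendix B concerns series and their coefficients.

## III. The Consecutive Coefficients Algorithm

Consider the distribution functions $G$ on $[-1,1]$ for which $\int\varphi_k^*\,dG=b_{kn}$ for all stored $k$. One of them is $F_n$. Let $\tilde F$ be the one with the least $L_2$ norm, and put $\tilde m=\mathcal Q\tilde F$.

*Theorem 1:* For each of the three series, every $m\in\mathcal M_0$, and every $N\ge1$,
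$$E\|\tilde m-m\|_\Phi\le C(n^{-1/2}+N^{-1}).$$

*Proof:* The quantity $\int|\tilde F-F_n|$ is the supremum of $\int t\,d(\tilde F-F_n)$ over 1-Lipschitz functions $t$ with $t(0)=0$. By Jackson's theorem, every such $t$ is within $C/N$ of an element of $\mathcal T$, uniformly on $[-1,1]$. For the Hermite series, the theorem is applied to $t(y)e^{y^2/2}$. Elements of $\mathcal T$ have equal integrals under $\tilde F$ and $F_n$, so $\int|\tilde F-F_n|\le C/N$. Lemmas 1 and 2 complete the proof. ■

## IV. The Limit of Accuracy

Theorem 1 uses no smoothness. The next result shows that bounds on derivatives do not improve it.

*Theorem 2:* Let $\sigma_Z>0$ and $p\ge1$. There exist $c>0$ and $n_0$ such that the following holds for each of the three series, all $n\ge n_0$, and all $N\ge(\log n)^{2p+1}$. If $\hat m$ is any measurable function of the coefficients (2.2) and of the entire input sequence, then
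$$\sup_{m\in\mathcal M_p}E\|\hat m-m\|_\Phi\ge c(n^{-1/2}+N^{-1}).$$
The same bound holds for $\sup_{m\in\mathcal M_p}E|\hat m(0)-m(0)|$.

Discarding coefficients cannot reduce the minimax error. Hence (2.2) gives the integrated rate $n^{-1/2}$ uniformly over $\mathcal M_p$ if and only if $\liminf N/n^{1/2}>0$.

The proof uses two characteristics which differ by a ripple on a nearly flat stretch. The ripple becomes invisible when a suitable Gaussian vector is added to the coefficients. We show that the randomness of the record already acts as such a vector. The tools are splitting and integration by parts, as used for limit theorems in total variation by Bally and Caramellino [1], and Lindeberg's replacement argument.

*Proof of Theorem 2:* Let TV denote the total variation distance. By the two-point inequality [20, Ch. 2], the sum of the risks at two characteristics is at least their distance multiplied by $1-\mathrm{TV}$, where TV refers to the laws of the available data.

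Fix $m\in\mathcal M_p$ and compare it with $m(\cdot+\sigma_Zn^{-1/2})$. The two differ by at least $cn^{-1/2}$ on $[-1,1]$. Given the input, the Kullback divergence between the full records is $1/2$, so $\mathrm{TV}\le1/2$. This yields the bound $cn^{-1/2}$. It remains to obtain $c/N$ for $\ell^{2p+1}\le N\le n^{1/2}$.

We first represent the coefficients by one vector. Put
$$y(t)=\begin{cases}2\arctan(\tan(1/2)\cos t),&\text{for the trigonometric series,}\\ \cos t,&\text{for the other two.}\end{cases}$$
Let $\mathcal T_0=\{P-P(0):P\in\mathcal T\}$. For $P\in\mathcal T_0$, define
$$\tilde P(t)=\sin t\,\frac d{dt}P(y(t)),\qquad\|P\|^2=\frac1\pi\int_0^\pi\tilde P^2(t)\,dt.\tag{4.1}$$
This makes $H=\mathcal T_0\times\mathcal T_0$ a Euclidean space of dimension $O(N)$. Define $e(u,y)\in H$ by
$$\langle e(u,y),(P,Q)\rangle=P(y)+uQ(y).$$
With $u_j=U_{j-1}$, the coefficients (2.2) are determined by the input and by $S=\sum_je(u_j,Y_j)$.

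Let $\theta$ be the constant in Lemma B3, and put
$$\delta=\ell^2/N,\qquad\rho=\theta\ell/N,\qquad\Omega=\{z\in\mathbb C:|\operatorname{Re}z|\le5\delta,\ |\operatorname{Im}z|\le\rho\}.\tag{4.2}$$
Take $m_+$ and $m_-$ from Lemma A1, and mark the corresponding variables by $\pm$. Given the input, $Y_1^\pm,\dots,Y_n^\pm$ are independent.

Let $\Lambda$ be the law of $y(t)$ for $t$ uniform on $(0,\pi)$. Its density is at most $C(1-y^2)^{-1/2}$. By Lemma A1(ii), there is a fixed $\eta\in(0,1/2]$ such that the conditional law $\nu_j^\pm$ of $Y_j^\pm$ dominates $\eta\Lambda$ whenever $|W_j|\le1$.

The outputs can therefore be generated as follows. Each $j$ with $|W_j|\le1$ and $|u_j|\le1$ is placed in a set $A$ with probability $\eta$, independently. Its output is drawn from $\Lambda$ if $j\in A$, and from $(\nu_j^\pm-\eta\Lambda)/(1-\eta)$ otherwise. The other outputs are drawn from $\nu_j^\pm$. The joint law of the input and $A$ is the same for both characteristics. By the ergodic theorem and the Gaussian tail bound, there is $c_0>0$ such that, with probability tending to one,
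$$\sum_{j\in A}(\alpha+\beta u_j)^2\ge c_0n(\alpha^2+\beta^2)\quad\text{for all real }\alpha,\beta\tag{4.3}$$
and $\max_{1\le j\le n}|u_j|\le\ell$. We condition on such an input and such a set $A$.

The vector $R=\sum_{j\in A}e(u_j,Y_j^\pm)$ has the same law for both signs and is independent of the rest of $S^\pm$. Let $\Xi$ be the Gaussian vector of Lemma B3, independent of everything else. Adding an independent vector cannot increase TV. Inserting $\Xi$ and replacing the outputs one at a time, we get
$$\mathrm{TV}(S^+,S^-)\le2\,\mathrm{TV}(R,R+\Xi)+\sum_{j\notin A}\mathrm{TV}\big(\Xi+e(u_j,Y_j^+),\ \Xi+e(u_j,Y_j^-)\big).$$

By Lemmas B2 and B3, the first term is at most
$$CNn^{-1/2}E\|\Xi\|+C/n\le CN^{1/2}n^{-3/8}\le Cn^{-1/8}.$$

To bound a term of the sum, take $|g|\le1$ and put $\gamma(y)=Eg(\Xi+e(u_j,y))$. By Lemma B3, $\gamma$ is entire and bounded by 2 on $\Omega$. The laws of $Y_j^+$ and $Y_j^-$ differ by $\nu_j^+-\nu_j^-$ times a factor of at most 2. Lemma A1(iii) thus gives $|E\gamma(Y_j^+)-E\gamma(Y_j^-)|\le Cn^{-2}$, and the sum is $O(1/n)$.

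The two joint laws of the input and the coefficients are therefore at distance $o(1)$, uniformly in $N$. Lemma A1(i) completes the proof. ■

## V. The Modified Algorithm

We now keep the trigonometric series but store
$$b_n(k)=n^{-1}\sum_{j=1}^ne^{-ikY_j}$$
at frequencies drawn before the experiment, independently of the system. Recovering each scale separately is an idea from compressed sensing, Tsaig and Donoho [19], Indyk and Price [11].

The algorithm has one integer parameter $r$, with $1\le r\le n^{1/2}$; constants below do not depend on it. Let $s=2r\lceil C_0\ell^2\rceil$, with $C_0$ from Lemma A2, and let $J$ be the least odd integer not below $32\ell$. Let $M$ run through $8,16,\dots,M_*$, where $M_*$ is the least power of two not below $n$. For each $M$, we draw $144sJ^2$ frequencies independently and uniformly from the integers in $(-M/2,M/2]$. The number of stored coefficients is thus
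$$O(r\log^5n).\tag{5.1}$$

Put $w(\xi)=\chi(8\xi)-\chi(16\xi)$, and define
$$G_M(y)=\sum_{k\ne0}\frac{w(k/M)\,b_n(k)}{2\pi ik}e^{iky},\qquad x^M=\big(G_M(2\pi l/M)\big)_{l=0}^{M-1}.$$
For $x\in\mathbb R^M$, write $\hat x(k)=M^{-1}\sum_lx_le^{-2\pi ikl/M}$. For $x=x^M$ and $-M/2<k\le M/2$, this is the $k$th coefficient of $G_M$. It is therefore known at the drawn frequencies.

We approximate $x=x^M$ by a variant of the iterations of Indyk and Kapralov [10] and Nakos *et al.* [16]. Starting from $z=0$, repeat the following steps $J$ times.

1. Take $J$ unused groups of $144s$ frequencies.
2. For each $l$, average $\operatorname{Re}\{M[\hat x(k)-\hat z(k)]e^{2\pi ikl/M}\}$ over each group, and find the median of the $J$ averages.
3. Add the vector of medians to $z$, and set to zero all but the $s$ entries largest in modulus.

Call the result $z^M$. With $w_1(\xi)=\chi(4\xi)-\chi(32\xi)$, define
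$$\hat F(y)=\frac y{2\pi}+\sum_M\sum_kw_1(k/M)\,\hat z^M(k)e^{iky}+\text{const},$$
where the constant makes $\int_{-3}^{-2}\hat F=0$. The estimate is $\hat m=\mathcal Q\hat F$.

Let $\varepsilon_r(m)$ be the infimum of $\|m-P\|_\Phi$ over piecewise polynomials $P$ with arbitrary knots and at most $r$ coefficients in all. Expectations below include the drawing of the frequencies.

*Theorem 3:* For every $m\in\mathcal M_0$ and $1\le r\le n^{1/2}$,
$$E\|\hat m-m\|_\Phi\le C\big(n^{-1/2}+\varepsilon_r(m)\log n\big).$$

*Proof:* Let $x_{(s)}$ denote $x$ with its $s$ entries largest in modulus set to zero. Put
$$\Theta=n^{-1}+\sum_MM^{-1}\|x^M_{(s/2)}\|_1 .$$
We first bound $E\Theta$, and then bound the error in terms of $\Theta$.

Since $w$ is supported in $1/16\le|\xi|\le1/4$, Parseval's identity and Lemma 1 give
$$\|x^M\|_2\le C,\qquad E\|x^M-Ex^M\|_1\le C(M/n)^{1/2}.\tag{5.2}$$
Let
$$\Psi(t)=\frac1{2\pi}\int\frac{w(\xi)}{i\xi}e^{i\xi t}d\xi.\tag{5.3}$$
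This is a Schwartz function, and all its moments vanish. The bounds on $\chi^{(j)}$ give $|\Psi(t)|\le C\exp(-c|t|^{2/3})\le C\exp(-|t|^{1/2})$. By Poisson's formula,
$$Ex_l^M=\sum_{l'\equiv l\ (\mathrm{mod}\ M)}E\,\Psi\big(2\pi l'-Mm(V_1)\big).$$

The sums $\sum_l|\Psi(2\pi l-a)|$ and $\sum_l|\Psi'(2\pi l-a)|$ are bounded uniformly in $a$. Replacing $m$ by a piecewise polynomial $P$ therefore changes $Ex^M$ by at most $CM\|m-P\|_\Phi$ in the norm $\|\cdot\|_1$. Discarding the event $|V_1|>(2\ell)^{1/2}$ changes it by at most $C/n$. Lemma A2, applied to $MP$, now gives
$$\|(Ex^M)_{(s/2)}\|_1\le CM\varepsilon_r(m)+C/n.$$
Combining this with (5.2) and summing over the $O(\ell)$ values of $M$, we obtain
$$E\Theta\le C\big(\ell\,\varepsilon_r(m)+n^{-1/2}\big).\tag{5.4}$$

Next apply Lemma B4 conditionally on the record. Outside an event of probability $O(1/n)$,
$$\sum_MM^{-1}\big(\|z^M-x^M\|_1+s\|z^M-x^M\|_\infty\big)\le C\Theta .$$
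Since $w_1=1$ on the support of $w$, the $M$th term of $\hat F$ differs from $G_M$ by
$$D_M(y)=\sum_{l\in\mathbb Z}(z^M-x^M)_{l\bmod M}\,\Psi_1(My-2\pi l),\qquad\Psi_1(t)=\int w_1(\xi)e^{i\xi t}d\xi.$$
As $w_1$ vanishes near zero, $\Psi_1$ is the derivative of a Schwartz function. Hence
$$\int_{-\pi}^\pi|D_M|\le\frac CM\|z^M-x^M\|_1,\qquad\Big|\int_ID_M\Big|\le\frac CM\|z^M-x^M\|_\infty$$
for every interval $I$.

On $(-\pi,\pi)$, the function $F_n(y)-y/(2\pi)$ has Fourier coefficients $b_n(k)/(2\pi ik)$ for $k\ne0$. For these $k$ we have $\sum_Mw(k/M)=\chi(8k/M_*)$. So, apart from a constant, $\sum_MG_M$ misses only terms with $|k|>n/8$. Their sum has $L_2$ norm $O(n^{-1/2})$ and integral $O(1/n)$ over any interval. The constant is fixed by $F_n=0$ on $[-3,-2]$. Outside the exceptional event, therefore,
$$\int_{-1}^1|\hat F-F_n|\le C(\Theta+n^{-1/2}),\qquad\max_{|y|\le1}\Big|\int_{-1}^y(\hat F-F_n)\Big|\le C\Big(\frac\Theta s+\frac1n\Big).\tag{5.5}$$
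Since always $|\hat m|\le1$, the theorem follows from the first of these bounds, (5.4), and Lemmas 1 and 2. ■

We now examine the rate. For $m\in\mathcal M_p$,
$$\varepsilon_r(m)\le Cr^{-p}.\tag{5.6}$$
To see this for large $r$, divide each interval $[j,j+1]$ with $|j|\le(2p\log r)^{1/2}+1$ into $\lceil cr/(1+j^2)\rceil$ equal parts. Use a Taylor polynomial of degree $p-1$ on each part, and zero elsewhere. For small $c$, this takes at most $r$ coefficients and gives (5.6).

For $p\ge2$, choose $r$ of order $(n^{1/2}\log n)^{1/p}$. By (5.1), the integrated rate $n^{-1/2}$ is then attained from $O(n^{1/(2p)}\log^6n)$ coefficients.

Suppose next that the line is a finite union of intervals, on each of which $m$ extends to a bounded analytic function in a complex neighborhood of fixed width. Examples are $\tanh v$, $v/(|v|+1)$, quantizers, and piecewise linear characteristics with a dead zone and saturation. Then $O(\ell^{1/2})$ Taylor polynomials of degree $O(\ell)$ approximate $m$ to within $O(1/n)$. So $O(\log^7n)$ coefficients give the integrated rate $n^{-1/2}$, with constants depending on $m$.

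For pointwise recovery, let $K$ be a smooth kernel supported in $[-1,1]$, with integral one and with vanishing moments of orders $1,\dots,p-1$. Put $K_r(v)=rK(rv)$ and $\bar m=K_r*\hat m$.

*Theorem 4:* For every $m\in\mathcal M_p$, $1\le r\le n^{1/2}$, and $|v|\le v_0$,
$$E|\bar m(v)-m(v)|\le C(n^{-1/2}+r^{-p}),$$
where $C$ also depends on $v_0$ and $K$.

Thus $O(n^{1/(2p)}\log^5n)$ coefficients give the pointwise rate $n^{-1/2}$.

*Proof of Theorem 4:* Let $m_n=\mathcal QF_n$, and write
$$\bar m-m=K_r*(\hat m-m_n)+K_r*(m_n-m)+(K_r*m-m).$$
The last term is $O(r^{-p})$ by Taylor's formula.

For the second, note that $m_n(t)=m(q_n)$, where $q_n$ is the empirical $\Phi(t)$-quantile of $V_1,\dots,V_n$. By Lemma 1, $P\{|q_n-t|>x\}\le C/(nx^2)$ for $0<x\le1$ and $|t|\le v_0+1$. Since $m$ is bounded and Lipschitz, $E|m_n(t)-m(t)|\le Cn^{-1/2}$.

For the first, observe that $t\mapsto K_r(v-t)/f_V(t)$ has total variation at most $Cr$. Integration by parts, (2.4), and (5.5) bound the term by $Cr(\Theta/s+1/n)$ outside the exceptional event. On that event the term is bounded. Since $r/s\le C\ell^{-2}$, (5.4) and (5.6) complete the proof. ■

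## VI. The Necessary Amount of Memory

The modified algorithm does not need exact coefficients. For $k>0$, round the real and imaginary parts of each $e^{-ikY_j}$ to multiples of $1/n$, and use conjugates for $k<0$. Each $x^M$ then changes by $O(1/n)$ in the Euclidean norm, so (5.5) and Theorems 3 and 4 remain valid. Each stored number takes $O(\log n)$ bits.

A standard packing argument shows that the exponent $1/(2p)$ cannot be lowered. Finer results of this kind for Sobolev classes are given by Zhu and Lafferty [21].

*Theorem 5:* Let $\hat m$ be determined by a word of $B\ge1$ bits computed from the record in any way, by the input, and by random variables independent of the system. Then
$$\sup_{m\in\mathcal M_p}E\|\hat m-m\|_\Phi\ge cB^{-p}.$$

*Proof:* Fix $m_*\in\mathcal M_p$ satisfying the derivative bounds with $L/2$, and a smooth $\psi\ne0$ supported in $(0,1)$. Let $q=8(B+1)$. For small $c$, all the functions $m_*(v)+cq^{-p}\sum_{j=0}^{q-1}\pm\psi(qv-j)$ belong to $\mathcal M_p$. By the Varshamov–Gilbert lemma [20, Lemma 2.9], there are $2^{B+1}$ sign patterns which differ pairwise in at least $q/8$ places. The corresponding functions are at mutual distances at least $\Delta=c'B^{-p}$.

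Given the input and the auxiliary variables, $\hat m$ has at most $2^B$ possible values. At least half of the functions are therefore at distance $\Delta/2$ or more from all these values. Averaging over the functions proves the theorem. ■

## VII. Final Remarks and Conclusion

Over $\mathcal M_p$, and under nonzero inner noise, the integrated rate $n^{-1/2}$ costs order $n^{1/2}$ consecutive coefficients, whichever of the three series is used. With random frequencies it costs $n^{1/(2p)}$ coefficients, up to logarithmic factors, and no summary of the record uses a smaller power of $n$ in bits.

The reason for the gap is that the expansion is taken in the output variable. A nearly flat stretch of a smooth characteristic is compressed into a short interval of outputs. Its description is then carried by high frequencies, although it involves few degrees of freedom. There is no conflict with the rates in [8], which assume smoothness of the output density and of its product with $m^{-1}$. Likewise, Theorem 2 makes no claim for classes with a prescribed positive lower bound on $m'$ over bounded sets.

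The constants and logarithmic factors in Section V are large, so the advantage established here is asymptotic. We have not determined the best power of the logarithm. For the pointwise error from consecutive coefficients, we have proved only the lower bound.

## Appendix A

*Lemma A1:* Let $\sigma_Z>0$ and $\ell^{2p+1}\le N\le n^{1/2}$, and let $\theta\in(0,1]$ in (4.2) be fixed. For large $n$, there exist $m_+,m_-\in\mathcal M_p$ with the following properties.

(i) Both $\|m_+-m_-\|_\Phi$ and $|m_+(0)-m_-(0)|$ are at least $c/N$.

(ii) For $|a|\le1$, the density of $m_\pm(a+Z_1)$ is at least $c(1-y^2)^{-1/2}$ on $(-1,1)$.

(iii) If $\gamma$ is entire and $|\gamma|\le2$ on $\Omega$, then for every real $a$,
$$|E\gamma(m_+(a+Z_1))-E\gamma(m_-(a+Z_1))|\le Cn^{-2}.$$

*Proof:* Fix a smooth odd function $m_0$ which vanishes on $[-4,4]$, has a positive derivative elsewhere, and equals $1-\exp(-v^4)$ for large $v$. Let it rise so slowly that $m_0'$ and $|m_0^{(p)}|$ are at most $L/2$. Let $k$ be the least integer with $4^k\ge4\ell$, and put
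$$\epsilon=\frac\theta{8N},\qquad\omega=\frac{4\ell^2}\theta,\qquad\beta=\frac\rho{2\delta}=\frac\theta{2\ell},\qquad h(v)=\exp(-v^{2k}).$$
Thus $\epsilon\omega=\delta/2$ and $\omega\beta=2\ell$. Define
$$m_\pm(v)=m_0(v)+\delta v\chi(v/5)\pm\epsilon\chi(v/2)h(v)\cos\omega v .$$

Since $k\beta\to0$, we have $\operatorname{Re}v^{2k}\ge|v|^{2k}/2$ when $|\operatorname{Im}v|\le\beta$ and $|v|\ge1$. In the strip $|\operatorname{Im}v|\le\beta$, therefore,
$$|h(v)|\le3,\qquad\text{and}\qquad|h(v)|\le n^{-2}\ \text{ if }|v|\ge2.\tag{A.1}$$
Cauchy's inequalities give $h^{(j)}=O(\ell^j)$ on the real line.

The derivative of the last term of $m_\pm$ is thus at most $\delta/2+o(\delta)$ in modulus, so $m_\pm'>0$ on $[-5,5]$. All derivatives of $m_\pm-m_0$ up to order $p$ are $O(\ell^{2p}/N)=o(1)$ and vanish outside $[-10,10]$. Hence $m_\pm\in\mathcal M_p$. Part (i) follows because $h\ge1/3$ on $[-1,1]$.

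Let $f_Z$ be the density of $Z_1$. The ratio $m_\pm'/(1-m_\pm^2)^{1/2}$ is bounded on bounded sets, uniformly in $n$, and is $O(|v|^3\exp(-v^4/2))$ at infinity. It is therefore at most $Cf_Z(v-a)$ for $|a|\le1$. The density in (ii) equals $f_Z(v-a)/m_\pm'(v)$ at $y=m_\pm(v)$, which proves (ii).

The difference in (iii) equals
$$2\sum_{j\text{ odd}}\epsilon^j\int_{-4}^4\frac{\gamma^{(j)}(\delta v)}{j!}\chi^j(v/2)h^j(v)\cos^j(\omega v)f_Z(v-a)\,dv.$$
For $|\operatorname{Re}v|\le4$ and $|\operatorname{Im}v|\le\beta$, the disc of radius $\rho/2$ about $\delta v$ lies in $\Omega$. Hence $|\gamma^{(j)}(\delta v)|/j!\le2(2/\rho)^j$ there. Also $|f_Z(v-a)|\le C$ there. By (A.1), the range $2\le|v|\le4$ contributes at most $C(6\epsilon/\rho)^jn^{-2}$ to the $j$th term.

On $[-2,2]$ we have $\chi(v/2)=1$. Since $j$ is odd, $\cos^j\omega v$ is a convex combination of the functions $e^{il\omega v}$ with $l$ odd, hence nonzero. For each of them, move the path of integration to $\operatorname{Im}v=\beta\operatorname{sign}l$. On the horizontal part, $|e^{il\omega v}|\le n^{-2}$. On the vertical parts, $|h|\le n^{-2}$ and $|e^{il\omega v}|\le1$. This range thus obeys the same bound. As $6\epsilon/\rho=3/(4\ell)<1/2$, summation over $j$ proves (iii). ■

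The next lemma uses the regularity of inverses of polynomials. A related idea appears in DeVore and Lucier [3].

*Lemma A2:* Let $\Psi$ be given by (5.3), and let $P$ be a real piecewise polynomial with at most $r\le n$ coefficients. Put
$$\zeta_l=\int_{|v|\le(2\ell)^{1/2}}\Psi(2\pi l-P(v))f_V(v)\,dv,\qquad l\in\mathbb Z.$$
After at most $C_0r\ell^2$ terms are removed, $\sum|\zeta_l|\le C/n$. The constants depend only on $\chi$.

*Proof:* Restrict the pieces of $P$ to the range of integration. Let $\mathcal E$ consist of the values of each piece at its ends and the real parts of its complex critical values. Then $\mathcal E$ has at most $r$ points. The range splits into at most $r$ intervals $I$, inside each of which $P$ is a polynomial that is constant or has a nonvanishing derivative. The ends of each $P(I)$ belong to $\mathcal E$.

Let $y=2\pi l$, and suppose that $d=\operatorname{dist}(y,\mathcal E)\ge1$. If $y\notin P(I)$, then $I$ contributes at most $\sup_{|t|\ge d}|\Psi(t)|$ to $|\zeta_l|$.

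Otherwise $(y-d,y+d)\subset P(I)$. The disc $|z-y|<d$ contains no critical value, so the inverse $g$ of $P|_I$ extends to it as a univalent function. Koebe's growth and distortion theorems [4, Ch. 2] give $|g(y+d/2)-g(y)|\ge\frac29d|g'(y)|$ and, for $|z-y|\le d/2$,
$$|g(z)-g(y)|\le2d|g'(y)|,\qquad|g'(z)|\le12|g'(y)|.$$
The first inequality implies $d|g'(y)|\le C\ell^{1/2}$. Consequently, $q(t)=g'(y-t)f_V(g(y-t))$ satisfies $|q(t)|\le n^{C_1}$ for complex $|t|\le d/2$, where $C_1$ is absolute.

Up to sign, the contribution of $I$ is $\int_{|t|\le d/4}\Psi q$, with a remainder of at most $\sup_{|t|\ge d/4}|\Psi(t)|$. Let $q_k$ be the Taylor polynomial of $q$ at zero of degree $k-1$. Then $\int_{\mathbb R}\Psi q_k=0$, and Cauchy's inequalities give
$$|q(t)\mathbf 1\{|t|\le d/4\}-q_k(t)|\le2n^{C_1}(4|t|/d)^k$$
for all real $t$. Using $\int|t|^k\exp(-|t|^{1/2})dt=4(2k+1)!$ and $\exp(-|t|^{1/2})\le(2k)!/|t|^k$, and summing over $I$, we find
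$$|\zeta_l|\le rn^{C_1}(C_2k^2/d)^k$$
with some $C_2\ge1$.

Take $k=\lceil(C_1+4)\ell\rceil$ and $d_0=3C_2k^2$. At most $rd_0$ indices have $d<d_0$. For the others, $|\zeta_l|\le rn^{-4}(d_0/d)^2$, and the sum of these bounds is at most $Cr^2d_0n^{-4}\le C/n$. ■

## Appendix B

The first three lemmas use the notation of Section IV.

*Lemma B1:* For each of the three series and every $P\in\mathcal T_0$,
$$\max|\tilde P|\le CN^{1/2}\|P\|,\qquad\max|\tilde P'|\le CN^{3/2}\|P\|,\qquad\int_0^\pi(\tilde P')^2\le CN^2\|P\|^2.$$
Moreover, for complex $z$ in a fixed neighborhood of zero,
$$|P'(z)|\le CN^{1/2}e^{CN|\operatorname{Im}z|}\|P\|.\tag{B.1}$$

*Proof:* We can write $\tilde P(t)=\kappa(t)T(e^{it})$ with $T$ rational. Here $\kappa(t)=\exp(-\frac12\cos^2t)$ for the Hermite series, and $\kappa=1$ otherwise. For the Legendre and Hermite series, $T$ is a Laurent polynomial of degree at most $N+3$. For the trigonometric series, we use
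$$e^{iy(t)}=\frac{1+i\tan(1/2)\cos t}{1-i\tan(1/2)\cos t}.$$
In all cases, the poles of $T$ in the closed unit disc have order at most $N+3$ and lie at no more than three fixed interior points.

Let $B$ be the Blaschke product with simple zeros at these points. Then $B^{N+3}T$ is analytic in the closed disc, so its quadratic means over circles increase with the radius. Also $|B|=1$ on the unit circle, and $|B(e^{it-\tau})|\ge e^{-C\tau}$ for $0\le\tau\le\tau_0$, with a fixed $\tau_0>0$. Since $\tilde P$ is even and real on the real line, we obtain
$$\int_0^{2\pi}|\tilde P(t+i\tau)|^2dt\le Ce^{CN|\tau|}\|P\|^2,\qquad|\tau|\le\tau_0 .$$

The mean value inequality on discs of radius $\tau_0/(2N)$ gives $|\tilde P(t+i\tau)|\le CN^{1/2}e^{CN|\tau|}\|P\|$ for $|\tau|\le\tau_0/2$. Cauchy's formula on circles of the same radius, with Minkowski's inequality, gives the two bounds on $\tilde P'$.

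Finally, $y(t)$ maps a neighborhood of $\pi/2$ conformally onto a neighborhood of zero, and $|\operatorname{Im}t|\le C|\operatorname{Im}y(t)|$ there. As $P'(y(t))=\tilde P(t)/(y'(t)\sin t)$, (B.1) follows. ■

*Lemma B2:* Let $N\le n^{1/2}$. Let $A\subset\{1,\dots,n\}$ and numbers $u_j\in[-1,1]$ satisfy (4.3). Let $R=\sum_{j\in A}e(u_j,y(t_j))$, where the $t_j$ are independent and uniform on $(0,\pi)$. Then, for every $d\in H$,
$$\mathrm{TV}(R,R+d)\le CNn^{-1/2}\|d\|+C/n .$$

*Proof:* Write $\partial_j=\partial/\partial t_j$. The vector $\alpha_j=\sin t_j\,\partial_jR$ represents the functional $(P,Q)\mapsto\tilde P(t_j)+u_j\tilde Q(t_j)$. Put
$$\alpha_j'=\partial_j\alpha_j,\qquad\Gamma=\sum\alpha_j\alpha_j^T,\qquad\Gamma_1=\sum\alpha_j'\alpha_j'^T.$$
By Lemma B1 and (4.3),
$$\|\alpha_j\|^2\le CN,\qquad\|\alpha_j'\|^2\le CN^3,\qquad\lambda_{\min}(E\Gamma)\ge c_0n,\qquad\|E\Gamma_1\|\le CnN^2.$$

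We use the matrix Chernoff inequalities [18, Theorem 5.1.1]. For a sum $G$ of independent positive semidefinite $D\times D$ matrices of norm at most $b$, with $\mu=\lambda_{\min}(EG)$, they give
$$P\{\lambda_{\min}(G)\le\mu/2\}\le De^{-\mu/(8b)},\qquad E\|G\|\le2\|EG\|+b\log D.$$
Hence $\lambda_{\min}(\Gamma)\ge c_0n/2$ except with probability at most $\pi_n=CN\exp(-cn^{1/2})$, and $E\|\Gamma_1\|\le CnN^2$.

As a function of $(t_j)$, $\lambda_{\min}(\Gamma)$ has Lipschitz constant at most $n^C$. So there is a smooth function $\psi$ with values in $[0,1]$ and $|\nabla\psi|\le n^C$, which equals 1 where $\lambda_{\min}(\Gamma)\ge c_0n/2$ and is supported where $\lambda_{\min}(\Gamma)>c_0n/4$. Define
$$h=\Gamma^{-1}d,\qquad\xi_j=\langle\alpha_j,h\rangle,\qquad X_j=\psi\,\xi_j\sin t_j .$$
Then $\sum_jX_j\partial_jR=\psi d$, and $X_j=0$ for $t_j\in\{0,\pi\}$. For smooth $g$ with $|g|\le1$, integration by parts gives
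$$\frac d{d\tau}E\{\psi\,g(R+\tau d)\}=-E\{g(R+\tau d)\operatorname{div}X\}.$$
Therefore
$$|Eg(R+d)-Eg(R)|\le2\pi_n+E|\operatorname{div}X|.\tag{B.2}$$
Two further integrations by parts, again without boundary terms, give
$$E(\operatorname{div}X)^2=E\sum_{j,l}\partial_jX_l\,\partial_lX_j\le E\sum_{j,l}(\partial_jX_l)^2.\tag{B.3}$$

On the support of $\psi$, we have $\|h\|\le C\|d\|/n$ and $|\xi|^2=\langle d,h\rangle\le C\|d\|^2/n$. Moreover,
$$\partial_jh=-\Gamma^{-1}\big(\xi_j\alpha_j'+\langle\alpha_j',h\rangle\alpha_j\big).$$
For any $x\in H$, $\sum_l\langle\alpha_l,\Gamma^{-1}x\rangle^2=\langle x,\Gamma^{-1}x\rangle$. This is at most 1 for $x=\alpha_j$, and at most $CN^3/n$ for $x=\alpha_j'$. Thus
$$|\partial_j\xi|\le2|\langle\alpha_j',h\rangle|+C(N^3/n)^{1/2}|\xi_j|,$$
and so
$$\sum_j|\partial_j\xi|^2\le C(\|\Gamma_1\|+N^3)\|d\|^2/n^2.$$

Taking account of the derivatives of $\sin t_j$ and $\psi$, the right side of (B.3) is at most
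$$C\big(N^2/n+N^3/n^2+1/n+n^C\pi_n\big)\|d\|^2\le CN^2\|d\|^2/n.$$
The lemma now follows from (B.2). ■

*Lemma B3:* There is $\theta\in(0,1]$ such that, for large $n$ and $\ell^3\le N\le n^{1/2}$, some Gaussian vector $\Xi$ in $H$ has the following properties. First, $E\|\Xi\|^2\le n^{1/4}/N$. Second, for every Borel $g$ with $|g|\le1$ and every $|u|\le\ell$, the function $\gamma(y)=Eg(\Xi+e(u,y))$ extends to an entire function bounded by 2 on $\Omega$.

*Proof:* Let $\Xi$ have zero mean and the positive definite covariance $\Sigma$ given by
$$\langle\Sigma T,T\rangle=\ell^5\iint_{2\Omega}\big(|P'|^2+|Q'|^2\big),\qquad T=(P,Q),$$
where the integral is with respect to area. For an orthonormal basis $\{P_k\}$ of $\mathcal T_0$, we have $\sum_k|P_k'(z)|^2\le2\sup_{\|P\|=1}|P'(z)|^2$. Since $2\Omega$ shrinks to zero, (B.1) gives
$$E\|\Xi\|^2=\operatorname{tr}\Sigma\le C\ell^5\delta\rho Ne^{C_3N\rho}\le C\ell^8n^{C_3\theta}/N,$$
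where $C_3$ does not depend on $\theta$. Choosing $\theta$ with $C_3\theta\le1/5$ gives the first property.

For $z\in\Omega$, the mean value inequality gives $|P'(z)|^2\le(\pi\rho^2)^{-1}\iint_{2\Omega}|P'|^2$. Since $P(0)=Q(0)=0$, $|z|\le6\delta$, and $\delta/\rho=\ell/\theta$, it follows for large $n$ that
$$|P(z)+uQ(z)|^2\le C\ell^4\iint_{2\Omega}\big(|P'|^2+|Q'|^2\big)\le\langle\Sigma T,T\rangle .$$
The entire vector function $\zeta(z)=\Sigma^{-1/2}e(u,z)$ thus satisfies $\|\operatorname{Im}\zeta(z)\|\le1$ on $\Omega$. In orthonormal coordinates, with $D=\dim H$,
$$\gamma(z)=(2\pi)^{-D/2}\int g(\Sigma^{1/2}x)\exp\Big(-\frac12\sum_{k=1}^D(x_k-\zeta_k(z))^2\Big)dx .$$
This function is entire, and $|\gamma(z)|\le\exp(\|\operatorname{Im}\zeta(z)\|^2/2)\le2$ on $\Omega$. ■

*Lemma B4:* Let $z$ be the result of the iteration in Section V, applied to a fixed $x\in\mathbb R^M$. With probability at least $1-JMe^{-J/8}$,
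$$\|z-x\|_1+s\|z-x\|_\infty\le C\big(\|x_{(s/2)}\|_1+s^{1/2}2^{-J}\|x\|_2\big).$$

*Proof:* Consider one round, which starts from $z$ and ends with $z^+$, and put $\eta=\|x-z\|_2/(6s^{1/2})$. Each quantity averaged in step 2 has mean $x_l-z_l$ and second moment at most $\|x-z\|_2^2$. By Chebyshev's inequality, a group average errs by more than $\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}$. Suppose that this happens for no entry in any round.

Each retained entry of $z^+$ is then within $\eta$ of the corresponding entry of $x$. Pair each discarded index $l$ among the $s$ largest entries of $x$ with a distinct retained index $l'$ outside them. Then $|x_l|\le|x_{l'}|+2\eta$. Hence, for $\alpha=1,2,\infty$,
$$\|x-z^+\|_\alpha\le\|x_{(s)}\|_\alpha+3s^{1/\alpha}\eta=\|x_{(s)}\|_\alpha+\tfrac12s^{1/\alpha-1/2}\|x-z\|_2.$$

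Using $\alpha=2$ in the first $J-1$ rounds, we get $\|x-z\|_2\le2\|x_{(s)}\|_2+2^{1-J}\|x\|_2$ before the last round. In the last round we use $\alpha=1$ and $\alpha=\infty$. The elementary inequality $\|x_{(s)}\|_\alpha\le(s/2)^{1/\alpha-1}\|x_{(s/2)}\|_1$ completes the proof. ■
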